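# An Exponential Lower Bound for SHACL Regression under Graph Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression rewrites a SHACL shapes graph and an update into a new shapes graph that tells, on the current data, whether the update is safe. The known construction can be exponentially large. We prove, without complexity assumptions, that this is unavoidable when updates may use sequence paths. For one cardinality constraint and $n$ deletions along paths of length two, every correct rewriting into SHACL⁺ contains a path with at least $2^{n-1}$ leaves. The known construction matches this within a factor of four. The bound allows Kleene star, path difference, counting and arbitrarily many non-recursive shape names. It holds even if the rewriting only has to be correct on valid graphs with $O(n^{12})$ nodes. We also consider the two fragments without sequence paths for which Ahmetaj et al. proved static validation decidable. If shape names may be used inside paths, these fragments have polynomial-size rewritings if and only if P/poly = NC¹/poly.

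## 1 Introduction

SHACL is the W3C language for integrity constraints on RDF graphs. When a graph changes, one would like to detect a violation before the change is made. Ahmetaj, Konstantinidis, Ortiz, Pareti and Šimkus [1] achieve this by *regression*, adapting a technique from [2]. From a shapes graph $\mathcal S$ and an action $\alpha$ they compute a shapes graph $tr_\alpha(\mathcal S)$ that holds before the update exactly when $\mathcal S$ holds after it. The result is written in SHACL⁺, an extension of SHACL with richer paths and targets.

Consider a railway network whose connections come in tiers $p_0,\dots,p_n$. Every station, that is, every instance of a class $B$, must have a connection of the top tier:
$$\mathcal S_n=(\{\mathsf s\leftrightarrow\exists p_n\},\ \{(B,\mathsf s)\}).$$
The operator now goes up through the tiers. It cancels each connection that can be replaced by two remaining connections of the tier below:
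$$\alpha_n=(p_1\xleftarrow{\ominus}p_0\cdot p_0)\cdot(p_2\xleftarrow{\ominus}p_1\cdot p_1)\cdots(p_n\xleftarrow{\ominus}p_{n-1}\cdot p_{n-1}).$$
Regression produces the shape $\exists E_n$, where $E_0=p_0$ and $E_i=p_i\setminus(E_{i-1}\cdot E_{i-1})$. This path has $2^{n+1}-1$ leaves.

Exponential growth is noted in [1]. For static validation it is avoided there by passing to an equisatisfiable knowledge base, but that does not give a shapes graph to run on the data. One might hope for a better rewriting. The example of growth in [1] can be removed with shape names, and stars and differences can describe long paths briefly. We show that for $\alpha_n$ no combination of these devices helps.

Liu et al. [3] studied the size of updated description logic ABoxes, a forward counterpart of our question. Their lower bound is conditional on a hypothesis from parallel complexity, and our Section 6 is in the same spirit. Unconditional bounds are known for finite-variable logics. Grohe and Schweikardt [4] show that three-variable sentences need size $\Omega(\sqrt m)$ to define a linear order of length $m$, which gives exponential bounds on exponentially large structures. Closest to our work is that of Vinall-Smeeth [5]. For each $k\ge3$ he constructs $N$-element structures with $k$-ary relations that $k$-variable logic separates only with $2^{\Omega(N)}$ quantifiers. His dependence on $N$ is better than ours, but neither result covers transitive closure, counting or shared definitions, all of which SHACL has. Uezato and Nakamura [6] prove an exponential gap between three-variable logic and the calculus of relations. Their bound also holds when subterms are shared, whereas we need to separate shared relations (actions) from unshared ones (paths). Our construction borrows pyramids from pebbling [7], and the idea of hiding information in algebraic gadgets from [8, 5].

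Our contributions are the following.

∘ We show that every SHACL⁺ shapes graph that predicts whether $\alpha_n$ preserves $\mathcal S_n$ has a path with at least $2^{n-1}$ leaves. This already holds on valid graphs with $O(n^{12})$ nodes (Theorem 1).

∘ We obtain the same bound for a fixed shapes graph and $n$ repetitions of a fixed action (Theorem 2). For insertions alone, we prove it on graphs of exponential size (Proposition 1). All these inputs use only plain SHACL expressions.

∘ We locate the same question for the two decidable fragments of [1], which have no sequence paths. With shape names allowed inside paths, they have polynomial-size rewritings exactly if P/poly = NC¹/poly (Theorem 3).

## 2 SHACL Validation and Updates

We recall the setting of [1] and define our measure of size.

**Shapes graphs.** A data graph is a finite set of atoms $B(c)$ and $p(c,d)$. Shapes and paths are given by
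$$\phi::=\top\mid\mathsf s\mid B\mid c\mid\phi\wedge\phi\mid\neg\phi\mid{\ge_k}E.\phi\mid closed(P),$$
$$E::=p\mid p^-\mid(\phi,\phi)\mid E\cdot E\mid E^*\mid E\cup E\mid E\setminus E.$$
The shape ${\ge_k}E.\phi$ holds at the nodes with at least $k$ distinct $E$-successors in $\phi$. The shape $closed(P)$ holds at the nodes whose outgoing properties all lie in $P$. A *shape property* $(\phi_1,\phi_2)$ denotes a Cartesian product. We use $\vee,\exists,\forall$ as usual. We read $E=p$ as an abbreviation of $\neg\exists(E\setminus p)\wedge\neg\exists(p\setminus E)$, and $disj(E,p)$ as an abbreviation of $\neg\exists(p\setminus(p\setminus E))$.

A shapes graph consists of non-recursive definitions $\mathsf s\leftrightarrow\phi$ and a Boolean combination of targets $(\phi,\mathsf s)$. A target states that every node in $\phi$ is in $\mathsf s$. SHACL⁺ forbids shape names in shape properties and in the first component of a target. We write SHACL⁺⁺ for the language without this restriction, and prove our lower bounds for it.

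**Actions.** The basic actions $p\xleftarrow{\oplus}E$ and $p\xleftarrow{\ominus}E$ add the current value of $E$ to $p$ or remove it from $p$. Classes are updated by shapes in the same way. Actions are built from basic ones by sequencing and by conditionals that test a shapes graph. We consider only ground actions, and write $up(G,\alpha)$ for the result of applying $\alpha$ to $G$.

Nodes named in a shapes graph or action belong to the domain, as isolated nodes if $G$ does not mention them. The domain stays fixed during an action. In our lower bounds, all nodes of $G$ carry a class that is never updated, so none could disappear anyway.

**Safety tests.** The following notion covers every possible replacement for regression.

**Definition 1.** A SHACL⁺⁺ shapes graph $\mathcal T$ is a *safety test* for $(\mathcal S,\alpha)$ on a class of data graphs if, for every $G$ in the class that validates $\mathcal S$,
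$$G\text{ validates }\mathcal T\iff up(G,\alpha)\text{ validates }\mathcal S.$$
If no class is mentioned, we mean all data graphs.

The *weight* of a path is its number of leaves, where a leaf is an occurrence of $p$, of $p^-$ or of a shape property. The weight of $\mathcal T$ is the largest weight of a path in $\mathcal T$, including the paths inside shape properties.

Weight ignores the number of shape names and the numbers $k$. It is at most $|\mathcal T|+2$, where the summand accounts for the two abbreviations. By [1, Theorem 1], $tr_{\alpha_n}(\mathcal S_n)$ is a safety test, and its weight is $2^{n+1}-1$.

## 3 Validating Cayley Graphs

In this section we eliminate shape names and counting by working on graphs in which all nodes look alike.

Let $\Gamma$ be a finite abelian group. A *Cayley graph* $G$ on $\Gamma$ assigns to each property $p$ a set $p^G\subseteq\Gamma$, which is empty for all but finitely many $p$. Its atoms are $B(x)$ and $p(x,x+g)$, for $x\in\Gamma$ and $g\in p^G$.

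A path is *bare* if its only shape properties are $\mathbf 0=(\neg\top,\neg\top)$ and $\mathbf 1=(\top,\top)$. A bare path $E$ has a value $E^G\subseteq\Gamma$. The paths $\mathbf 0$ and $\mathbf 1$ have values $\emptyset$ and $\Gamma$, and $p^-$ has value $-p^G$. Union and difference are the set operations. Sequence gives the sumset $X+Y$, and star gives the generated subgroup $\langle X\rangle$.

**Lemma 1.** *Let $G$ be a Cayley graph on $\Gamma$, and let $\mathcal T$ be a SHACL⁺⁺ shapes graph that names no node of $\Gamma$. There is a set $\mathcal E$ of $O(|\mathcal T|)$ bare paths, closed under subexpressions and each of weight at most that of $\mathcal T$, with the following property. If a Cayley graph $H$ on $\Gamma$ has the same nonempty properties as $G$, and $|E^G|=|E^H|$ for all $E\in\mathcal E$, then $G$ validates $\mathcal T$ if and only if $H$ does.*

The proof is a structural induction, given in the Appendix. Whenever we apply the lemma, we first rename the elements of $\Gamma$ so that they avoid the nodes named in $\mathcal T$.

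We illustrate the lemma on insertions.

**Proposition 1.** *Let $\mathcal S=(\{\mathsf s\leftrightarrow disj(p,t)\},\{(B,\mathsf s)\})$, and let $\alpha$ consist of $n\ge1$ copies of $p\xleftarrow{\oplus}p\cdot p$. Every safety test for $(\mathcal S,\alpha)$ has weight greater than $2^{n-1}$.*

*Proof.* Put $N=2^n$ and $\Gamma=\mathbb Z_q$ for a prime $q>2(N+1)^2$. Let $p^G=p^H=\{1\}$, $t^G=\{N\}$ and $t^H=\{N+1\}$. Both graphs are valid. The action turns $p$ into $\{1,\dots,N\}$, so only $H$ stays valid.

Let $Q_w=\{(i,j)\in\mathbb Z^2:|i|+|j|\le w\}$. The maps $\pi(i,j)=i+jN$ and $\pi'(i,j)=i+j(N+1)$ into $\Gamma$ are injective on $Q_{N/2}$. We claim that for every bare path of weight $w\le N/2$ there is $A\subseteq Q_w$ such that its values in $G$ and $H$ are $\pi(A)$ and $\pi'(A)$, or the complements of these two sets.

This is clear for leaves, for Boolean operations and for sums of two uncomplemented sets. The sum of two complemented sets is $\Gamma$, since each has more than $q/2$ elements. For $A\ne\emptyset$, injectivity gives
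$$\pi(A)+(\Gamma\setminus\pi(A'))=\Gamma\setminus\pi\Big(\bigcap_{u\in A}(u+A')\Big),$$
and likewise for $\pi'$. Since $q$ is prime, a star has value $\{0\}$ in both graphs or $\Gamma$ in both. This proves the claim. The two values therefore have equal size, and Lemma 1 applies. ∎

This argument exploits long distances, and its bound is smaller than the number of nodes. It leaves open whether short safety tests exist for data of moderate size.

## 4 Hiding the Effects of Updates

We now build small Cayley graphs in which the outcome of a deletion can only be computed by composing two paths that both already express the outcome of the previous one. Fix $n\ge2$. Our group is $\Gamma=F\times V$, where $F$ holds a pyramid and $V$ holds the hidden information.

**The pyramid.**

**Lemma 2.** *There is a group $F=\mathbb F_2^m$ of order $O(n^4)$ with distinct nonzero elements $f_{i,j}$, for $i,j\ge0$ and $i+j\le n$, such that*
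$$f_{i,j}+f_{i,j'}=f_{i+1,k}\iff\{j,j'\}=\{k,k+1\}.$$

*Proof.* The polynomials $\theta^j(1+\theta)^i\in\mathbb F_2[\theta]$ satisfy all the required equalities and inequalities. Each of the $O(n^4)$ inequalities says that some polynomial is nonzero. A random linear map into $\mathbb F_2^m$ preserves the equalities, and violates a given inequality with probability $2^{-m}$. Take the least $m$ for which $2^m$ exceeds the number of inequalities. ∎

The elements $f_{i,j}$ with a given $i$ form *row* $i$, and $a=f_{n,0}$ is the *apex*. A *triangle* has a left corner $f_{i,j}$, a right corner $f_{i,j+1}$ and a top corner $f_{i+1,j}$. Any two corners sum to the third. Two distinct elements lie in at most one common triangle.

**The hidden sets.** Let $q\equiv1\pmod 4$ be a prime. The *sign* of a nonzero element of $\mathbb F_q$ is $+$ if it is a square and $-$ otherwise. Zero has no sign. Signs are multiplicative, and $-1$ has sign $+$.

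We use the adjacency property of Paley graphs [9, 10]. For fixed $r$ and all sufficiently large such $q$, given at most $r$ distinct elements $b_i\in\mathbb F_q$, there is $\sigma\in\mathbb F_q$ for which the elements $\sigma+b_i$ have any prescribed signs.

Choose $q=O(n^2)$ large enough for this property with $r=48$, and larger than both $48^2$ and $2n(n+1)+4$. Let $V$ be the additive group of polynomials over $\mathbb F_q$ of degree at most three. Then $|\Gamma|=|F|q^4=O(n^{12})$.

**Lemma 3.** *Let $v\in V$, and let $U_0\subseteq U\subseteq\mathbb F_q$ with $|U_0|\le2$ and $|U|\le24$. Prescribe a value for $x(d)$ at each $d\in U_0$. Prescribe signs for $x(d)$ and $x(d)+v(d)$ at each $d\in U\setminus U_0$, the two signs being equal when $v(d)=0$. Then some $x\in V$ meets all prescriptions.*

*Proof.* Let $x_0$, of degree at most one, take the prescribed values. Put $w=\prod_{d\in U_0}(\theta-d)$. We seek $x=x_0+w\cdot(\sigma+u\theta)$ with $\sigma,u\in\mathbb F_q$. For $d\in U\setminus U_0$ we have
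$$x(d)=w(d)(\sigma+b_d),\qquad x(d)+v(d)=w(d)(\sigma+b'_d),$$
where $b_d=ud+x_0(d)/w(d)$ and $b'_d=b_d+v(d)/w(d)$.

A coincidence between shifts that belong to different points occurs for just one value of $u$. There are fewer than $48^2$ such pairs, so we can fix $u$ to avoid them all. Moreover, $b_d=b'_d$ only when $v(d)=0$, and then the two prescriptions agree. The adjacency property now supplies $\sigma$. ∎

For a four-element set $D\subseteq\mathbb F_q$, define sets of three *types*:
$$\begin{aligned}L(D)&=\{x\in V: x(d)\text{ has sign }+\text{ for all }d\in D\},\\ R(D)&=\{x\in V: x(d)\text{ has sign }+\text{ for no }d\in D\},\\ Z(D)&=\{x\in V: x(d)=0\text{ for some }d\in D\}.\end{aligned}$$
All three are closed under $x\mapsto-x$. By interpolation, $|Z(D)|=q^4-(q-1)^4$ for every $D$.

Choose pairwise disjoint four-element sets: one set $D_\tau$ for each triangle $\tau$, and one spare set $D'$. The triangle $\tau$ gives its left, right and top corner the *corner sets* $L(D_\tau)$, $R(D_\tau)$ and $Z(D_\tau)$, respectively. An element $f$ of the pyramid thus has at most three corner sets. Above row 0, exactly one of them has type $Z$, and we call it $Z_f$. We also put $Z'=Z(D')$.

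A *literal* is a corner set (positive) or the complement of one (negative). A *cell* of $f$ is an intersection of one literal for each corner set of $f$. The cells of the apex are $Z_a$ and $V\setminus Z_a$.

The next lemma says that sums of cells are trivial, except along a triangle.

**Lemma 4.** *Let $A$ and $A'$ be cells of $f$ and $f'$. Both are nonempty, and the following hold.*

1. *If $f=f'$, then $A+A'$ is $V$ when $A=A'$, and $V\setminus\{0\}$ otherwise.*
2. *If $f\ne f'$, then $A+A'=V$, with one exception. If $f$ and $f'$ lie in a triangle, and $A$ and $A'$ lie inside their corner sets for that triangle, then $A+A'$ is the complement of its third corner set.*

*The same holds if $Z'$ and $V\setminus Z'$ are used as the cells of the apex. The exception then never applies to the apex.*

*Proof.* Cells are closed under negation. So $v\in A+A'$ if and only if some $x\in A$ has $y:=x+v\in A'$.

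Different cells of $f$ are disjoint, which gives the exclusion of $0$ in (1). Elements of $L(D)$, $R(D)$ and $Z(D)$ cannot sum to zero: at a point of $D$ where the third vanishes, the first two would both have sign $+$. This gives the exclusion in (2).

Now let $v$ be any element that is not excluded. In (1) we may assume $v\neq0$, because this case shows that cells are nonempty, and then $0\in A+A$. We obtain $x$ from Lemma 3. The two cells involve at most six disjoint sets $D$, which we treat separately. To *pin* $x$ or $y$ at $d$ means to put $d$ into $U_0$ and make that polynomial vanish there. We pin one point for each positive literal of type $Z$, so at most two points in all.

*Case 1: $D$ carries one literal or two of different types, and at most one is positive.* Give $x$ and $y$ the same signs, as follows.

- If no literal is positive, use both signs on $D$.
- If the positive literal is $L(D)$, use $+$ throughout. If it is $R(D)$, use $-$ throughout.
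- If it is $Z(D)$, pin its polynomial at one point and use both signs on the other three.

In each situation, every negative literal on $D$ is also satisfied.

*Case 2: $D$ carries two positive literals of different types.* This is the exception in (2). Up to exchanging the cells, there are three possibilities.

- We need $x\in L(D)$ and $y\in R(D)$. Since $v\notin Z(D)$, we may prescribe $+$ for $x$ and $-$ for $y$ throughout.
- We need $x\in L(D)$ and $y\in Z(D)$. Since $v\notin R(D)$, some $v(d)$ has sign $+$. Pin $y$ at $d$, so that $x(d)=-v(d)$, and use $+$ elsewhere.
- We need $x\in R(D)$ and $y\in Z(D)$. Since $v\notin L(D)$, some $v(d)$ does not have sign $+$. Pin $y$ at $d$ and use $-$ elsewhere.

*Case 3: $D$ carries two literals of the same type.* Then $f=f'$ and $v\ne0$. As $\deg v\le3$, some $d\in D$ has $v(d)\ne0$.

For type $L$, use $+$ on the other three points, and choose the two signs at $d$ independently to satisfy the two literals. Type $R$ is the same with $-$.

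For type $Z$, suppose first that both literals are positive. Then pin $x$ and $y$ at two different points. If just one is positive, pin its polynomial at $d$, where the other polynomial is then nonzero. If neither is positive, pin nothing. Use $+$ at all unpinned points.

Finally, $D'$ belongs to no triangle, so it only occurs in Cases 1 and 3. ∎

**The two graphs.** For $f\ne a$ in the pyramid, let $A_f$ be the intersection of all its corner sets. For $f$ in rows $1,\dots,n-1$, let $I_f$ be the intersection of its one or two corner sets of types $L$ and $R$, and define the *mask*
$$M_f=\{x\in V: x\in Z_f\iff x\in I_f\}.$$
Masks have two properties.

- **(M1)** $M_f\cap Z_f=A_f$.
- **(M2)** Neither $M_f$ nor $V\setminus M_f$ lies inside a corner set of $f$.

The first is immediate. For the second, $M_f$ contains the cell that lies outside all corner sets. Its complement contains both the cell $I_f\setminus Z_f$ and the cell whose only positive literal is $Z_f$.

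For $i<n$, put $W_i=\bigcup_{f\text{ in row }i}\{f\}\times A_f$. The Cayley graphs $G$ and $H$ on $\Gamma$ are given by
$$p_0^G=p_0^H=W_0,\qquad p_i^G=p_i^H=\bigcup_{f\text{ in row }i}\{f\}\times M_f\quad(0<i<n),$$
$$p_n^G=\{a\}\times(V\setminus Z_a),\qquad p_n^H=\{a\}\times(V\setminus Z').$$
For $X\subseteq\Gamma$ and $f\in F$, we call $X_f=\{x:(f,x)\in X\}$ the *part* of $X$ at $f$.

**Lemma 5.** *For $i<n$, the part of $W_i+W_i$ at $f$ is $V\setminus Z_f$ if $f$ is in row $i+1$, and is $\emptyset$ or $V$ otherwise. The graphs $G$, $H$ and $up(H,\alpha_n)$ validate $\mathcal S_n$, but $up(G,\alpha_n)$ does not.*

*Proof.* By Lemma 2, an element of row $i+1$ is the sum of just one pair from row $i$, namely the two corners below it. No other pair of distinct elements of row $i$ shares a triangle. Lemma 4 now gives the first statement.

By (M1) and induction, the $i$-th deletion turns $p_i$ into $W_i$ for $0<i<n$. The last deletion leaves $p_n$ empty in $G$. In $H$ it leaves $\{a\}\times(Z_a\setminus Z')$. This set contains $(a,\theta-d)$ for each $d\in D_\tau$, where $\tau$ is the topmost triangle. ∎

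## 5 The Size of Safety Tests

We now show that paths of small weight cannot tell $G$ from $H$. The following invariant records how many rows a path has uncovered.

**Definition 2.** Let $0\le\ell\le n-2$. A pair $(X,X')$ of subsets of $\Gamma$ has *level* $\ell$ if $X_f=X'_f$ for all $f\neq a$, and:

- $X_0$ is $\emptyset$, $\{0\}$, $V\setminus\{0\}$ or $V$;
- $X_f$ is $\emptyset$ or $V$ for every nonzero $f$ outside the pyramid;
- $X_f$ is a union of cells of $f$ in rows $0,\dots,\ell$;
- $X_f$ is $\emptyset$, $M_f$, $V\setminus M_f$ or $V$ in rows $\ell+1,\dots,n-1$;
- $(X_a,X'_a)$ is $(\emptyset,\emptyset)$, $(V,V)$, $(Z_a,Z')$ or $(V\setminus Z_a,V\setminus Z')$.

The two sets in such a pair are closed under negation, and they have equal size because $|Z_a|=|Z'|$. Pairs of level $\ell$ are closed under componentwise union and difference. They also have every higher level up to $n-2$.

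**Lemma 6.** *Let $(X,X')$ have level $\ell$ and let $(Y,Y')$ have level $k$.*

1. *The pair $(\langle X\rangle,\langle X'\rangle)$ has level $0$.*
2. *The pair $(X+Y,X'+Y')$ has level $h=\max\{\ell,\ k,\ \min(\ell,k)+1\}$, provided that $h\le n-2$.*

*Proof.* Call a nonempty part *large* unless it is the part $\{0\}$ at $0$. By Lemma 4(1) and inspection of Definition 2, every large part $P$ satisfies $P+P=V$. In particular, $|P|\ge2$.

(1) If $X$ has no large part, both subgroups are trivial. Otherwise both contain $\{0\}\times V$, since $f+f=0$ in $F$. Both then equal $F_0\times V$, where $F_0$ is spanned by the elements $f$ with $X_f\ne\emptyset$.

(2) By closure under union, it suffices to consider nonempty parts $X_f$ and $Y_g$. We check that their contribution $(X_f+Y_g,\ X'_f+Y'_g)$ at $f+g$ is permitted at level $h$.

If one part is not large, the contribution copies the other part. So let both be large. If $f$ or $g$ is outside the pyramid, its part contains $V\setminus\{0\}$, and both sums are $V$. Three cases inside the pyramid remain.

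*The elements are equal.* By Lemma 4(1), the sum is $V$ if the two parts meet, and $V\setminus\{0\}$ otherwise. The primed parts meet exactly when the unprimed ones do.

*They are distinct, and one is the apex.* The other element either shares no triangle with the apex or lies in row $n-1$. In the latter case its part lies inside no corner set, by (M2) and because $\ell,k\le n-2$. By Lemma 4(2), both sums are $V$.

*They are distinct, and neither is the apex.* The two sums coincide. By Lemma 4(2), they equal $V$ unless $f$ and $g$ share a triangle and both parts lie inside the corresponding corner sets. In that event, (M2) forces $f$ into a row at most $\ell$ and $g$ into a row at most $k$. The sum is the complement of a corner set of $f+g$, and hence a union of cells. If $f+g$ is the top corner, its row is at most $\min(\ell,k)+1$. Otherwise its row is at most $\max(\ell,k)$. ∎

**Theorem 1.** *There is a constant $\kappa$ such that, for all $n\ge2$, every safety test for $(\mathcal S_n,\alpha_n)$ on the graphs with at most $\kappa n^{12}$ nodes has weight at least $2^{n-1}$. The safety test $tr_{\alpha_n}(\mathcal S_n)$ has weight $2^{n+1}-1$.*

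*Proof.* Let $E$ be a bare path of weight $w<2^{n-1}$. We show by induction that $(E^G,E^H)$ has level $\lfloor\log_2w\rfloor$.

Leaves have level 0 by construction. Union and difference preserve levels, and star is covered by Lemma 6(1). For a sequence of paths of weights $w_1$ and $w_2$, put $\ell=\lfloor\log_2w_1\rfloor$ and $k=\lfloor\log_2w_2\rfloor$. Then $w_1+w_2$ is at least each of $2^\ell$, $2^k$ and $2^{\min(\ell,k)+1}$, so Lemma 6(2) applies.

Hence $|E^G|=|E^H|$ for all such $E$. By Lemma 1, no shapes graph of weight below $2^{n-1}$ distinguishes $G$ from $H$. By Lemma 5, a safety test must distinguish them. Both graphs have $O(n^{12})$ nodes. ∎

The growing vocabulary is not essential. Let $\mathcal S=(\{\mathsf s\leftrightarrow\exists p\},\{(B,\mathsf s)\})$ and
$$\beta=(r\xleftarrow{\ominus}r)\cdot(r\xleftarrow{\oplus}p\cdot p)\cdot(p\xleftarrow{\ominus}p)\cdot(p\xleftarrow{\oplus}r\cdot z)\cdot(p\xleftarrow{\ominus}r)\cdot(p\xleftarrow{\ominus}m).$$

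**Theorem 2.** *For all $n\ge2$, every safety test for $(\mathcal S,\beta^n)$ on the graphs with at most $\kappa n^{12}$ nodes has weight at least $2^{n-1}$.*

*Proof.* From each of $G$ and $H$, form a new Cayley graph with just three nonempty properties:
$$p=W_0,\qquad z=\{0\}\times V,\qquad m=\Gamma\setminus(p_1\cup\dots\cup p_n).$$
Both new graphs validate $\mathcal S$. Their properties form pairs of level 0, so as before no shapes graph of weight below $2^{n-1}$ distinguishes them.

Suppose that $p=W_i$ before a run of $\beta$. By Lemma 5, the first five steps give $p=\bigcup_{f\text{ in row }i+1}\{f\}\times Z_f$. The last step intersects this set with $p_{i+1}$. By (M1), the result is $W_{i+1}$ if $i+1<n$. After $n$ runs, $p$ is empty in the first graph and equals $\{a\}\times(Z_a\setminus Z')\neq\emptyset$ in the second. ∎

*Remark.* Both theorems extend to tests with recursive shape names under stratified least or greatest fixpoint semantics. The cardinalities agree for *all* bare paths of weight below $2^{n-1}$. The induction that proves Lemma 1 therefore applies at every stage of the fixpoint iteration, starting from the empty set or the whole domain.

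## 6 Safety Tests for the Decidable Fragments

The actions above use sequence paths, which the two decidable fragments of [1, Theorem 3] exclude. The *coNExpTime fragment* of SHACL⁺ has no star, sequence, equality, disjointness or closedness. The *ExpTime fragment* moreover allows only $k=1$ in ${\ge_k}$, and only shape properties $(c,d)$ made of two nodes. For these fragments, the size of safety tests is an open problem of circuit complexity in another form.

**Theorem 3.** *The following statements are equivalent.*

1. *P/poly = NC¹/poly, that is, Boolean functions with polynomial-size circuits have polynomial-size formulas.*
2. *All shapes graphs $\mathcal S$ and ground actions $\alpha$ of the coNExpTime fragment have SHACL⁺⁺ safety tests of size polynomial in $|\mathcal S|+|\alpha|$.*
3. *The same holds for the ExpTime fragment.*

The proof is in the Appendix. Without sequence and star, an action evaluates a Boolean circuit on each pair of nodes, while a path evaluates a Boolean formula. The main work is to show that a test cannot gain more than a polynomial by using sequence, star, counting and shape names.

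## 7 Conclusion and Future Work

The exponential size of regression is inherent in SHACL⁺. For $n$ deletions along paths of length two, the construction of [1] has optimal weight up to a factor of four, even on valid data of polynomial size. Executing these deletions and then validating takes polynomial time, so the cost lies entirely in expressing the check as a shapes graph.

We have not optimised the exponent 12 or the constant $\kappa$, which is very large. We do not know whether insertions along plain SHACL paths give an exponential bound on graphs of polynomial size. Our method does not cover SPARQL-based constraints. Nor does it cover supported or stable model semantics, where a guessed shape assignment can break the symmetry of a Cayley graph.

## References

1. Ahmetaj, S., Konstantinidis, G., Ortiz, M., Pareti, P., Šimkus, M.: SHACL validation under graph updates (extended paper). arXiv:2508.00137 (2025)
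2. Ahmetaj, S., Calvanese, D., Ortiz, M., Šimkus, M.: Managing change in graph-structured data using description logics. ACM Trans. Comput. Log. 18(4) (2017)
3. Liu, H., Lutz, C., Miličić, M., Wolter, F.: Updating description logic ABoxes. In: KR (2006)
4. Grohe, M., Schweikardt, N.: The succinctness of first-order logic on linear orders. Log. Methods Comput. Sci. 1(1) (2005)
5. Vinall-Smeeth, H.: From quantifier depth to quantifier number: separating structures with $k$ variables. In: LICS (2024). arXiv:2311.15885
6. Uezato, Y., Nakamura, Y.: An exponential succinctness gap between three-variable logic and the calculus of relations. arXiv:2609.26778 (2026)
7. Cook, S.A.: An observation on time-storage trade off. J. Comput. Syst. Sci. 9 (1974)
8. Cai, J., Fürer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica 12 (1992)
9. Blass, A., Exoo, G., Harary, F.: Paley graphs satisfy all first-order adjacency axioms. J. Graph Theory 5 (1981)
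10. Bollobás, B., Thomason, A.: Graphs which contain all small graphs. Eur. J. Comb. 2 (1981)
11. Lidl, R., Niederreiter, H.: Finite Fields, 2nd edn. Cambridge University Press (1997)
12. Vollmer, H.: Introduction to Circuit Complexity. Springer (1999)

## Appendix

**Proof of Lemma 1.** The domain is $\Gamma\cup K$, where $K$ is the set of nodes named in $\mathcal T$. Call a set *uniform* if it contains $\Gamma$ or is disjoint from $\Gamma$. Call a pair of nodes *outer* if it has a component in $K$.

For each path $E$ occurring in $\mathcal T$, including subpaths, we define a bare path $\hat E$ that depends only on $G$ and $\mathcal T$. Let $\mathcal E$ be the set of these bare paths. For $H$ as in the lemma, we prove two claims together, by induction along the definitions of $\mathcal T$.

- **(a)** Each shape has the same extension in $G$ and $H$, and this extension is uniform.
- **(b)** Each path $E$ has the same outer pairs in $G$ and $H$. The successors and the predecessors of each $c\in K$ form uniform sets. Within $\Gamma$, the pairs of $E$ are the $(x,x+g)$ with $g$ in $\hat E^G$ or $\hat E^H$, respectively.

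For $p$ and $p^-$, put $\hat E=E$. For a shape property, put $\hat E=\mathbf 1$ if both shapes contain $\Gamma$, and $\hat E=\mathbf 0$ otherwise. For union and difference, apply the same operator to $\hat E_1$ and $\hat E_2$.

Let $E=E_1\cdot E_2$. Put $\hat E=\mathbf 1$ if some $c\in K$ is an $E_1$-successor and an $E_2$-predecessor of the nodes of $\Gamma$. Otherwise put $\hat E=\hat E_1\cdot\hat E_2$. Pairs that arise from a midpoint in $K$, or that have both ends in $K$, depend only on outer pairs. A pair $(x,c)\in\Gamma\times K$ arises from a midpoint in $\Gamma$ exactly if $\hat E_1$ has a nonempty value and $E_2$ contains $\Gamma\times\{c\}$. This condition is independent of $x$ and is the same in both graphs. Pairs in $K\times\Gamma$ are symmetric.

Let $E=E_1^*$, and let $O$ be the set of outer pairs of $E_1$. By uniformity, a walk that visits $K$ can be shortened to one that uses only outer pairs. So $E$ consists of the identity on $K$, the transitive closure $O^+$, and the pairs given by $\hat E_1^*$. Again by uniformity, $O^+$ gives each $c\in K$ uniform sets of successors and predecessors, and contains all or none of $\Gamma\times\Gamma$. Put $\hat E=\mathbf 1$ if it contains all, and $\hat E=\hat E_1^*$ otherwise.

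Consider ${\ge_k}E.\phi$. At $x\in\Gamma$, the number of relevant successors in $\Gamma$ is $|\hat E^G|=|\hat E^H|$ if $\phi$ contains $\Gamma$, and zero otherwise. All other successors, of $x$ or of a node of $K$, come from outer pairs. This gives (a). For $closed(P)$, use that the same properties are nonempty in both graphs. The remaining shapes are immediate.

By (a), every target has the same truth value in $G$ and $H$. The construction never increases weight, and every subexpression of a path $\hat E$ is again of this form. ∎

**Proof of Theorem 3.** The implication from (2) to (3) is trivial.

*(1) implies (2).* Applying (1) to circuit evaluation gives a single polynomial that bounds formula size in terms of circuit size.

We execute $\alpha$ symbolically. For each class, we keep a shape name for its current extension. For each property and its inverse, we keep a gate in one shared Boolean circuit. The inputs of this circuit are the original properties, their inverses, and shape properties over shape names. The circuit is evaluated separately on each pair of nodes.

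To evaluate a shape in the current state, introduce a new name for each subshape. Each path and its inverse become gates, at the cost of a constant number of gates per symbol. For ${\ge_k}E.\phi$, convert the circuit of $E$ into a polynomial-size formula, and write it as a path using $\cup$, $\setminus$ and $\mathbf 1$. A basic action then needs one more name or a constant number of gates.

For a conditional, evaluate its shapes graph in the current state. Express each target $(\phi,\mathsf s)$ as $\forall\mathbf 1.(\neg\phi\vee\mathsf s)$. This gives a name $\mathsf u$ that holds everywhere if the condition is true and nowhere otherwise. Process the first branch with all inserted and deleted sets intersected with $\mathsf u$ or $(\mathsf u,\mathsf u)$. Then process the second branch in the same way with $\neg\mathsf u$. Nested guards are conjoined under a new name.

Finally, evaluate $\mathcal S$ to such a name $\mathsf u$, and use the target $(\top,\mathsf u)$. Each input symbol is processed once, so the test has polynomial size.

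*(3) implies (1).* Let $g:\{0,1\}^k\to\{0,1\}$ be nonconstant and computed by a circuit of NOR gates with output gate $o$. Use properties $e,x_1,\dots,x_k$, and one property for each gate. For each gate $u$ with inputs $u'$ and $u''$, in topological order, let $\alpha$ execute
$$(u\xleftarrow{\oplus}e)\cdot(u\xleftarrow{\ominus}u')\cdot(u\xleftarrow{\ominus}u'').$$
Let $\mathcal S$ require $\neg\exists o$ of all instances of $B$, and let $\mathcal T$ be a safety test for $(\mathcal S,\alpha)$. We construct a formula for $g$ of size polynomial in $|\mathcal T|+k$.

Fix $t=O(|\mathcal T|+k)$ such that $t\ge1+k+2|\mathcal E|$ for every set $\mathcal E$ that Lemma 1 yields for $\mathcal T$. Put $r=t!\,|g^{-1}(0)|$. For a prime $q\equiv1\pmod{2r}$, call the $r$ cosets of the nonzero $r$-th powers in $\mathbb F_q$ *blocks*. Blocks have equal size and are closed under negation. For nonzero $b_1,b_2,b_3$, the equation $b_1y_1^r+b_2y_2^r=b_3$ has $q+O_r(\sqrt q)$ solutions [11, Section 6.3], and at most $2r$ of them have a zero coordinate. We can therefore choose $q$ so that the sum of any two blocks contains every nonzero element.

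A labelling of the blocks by vectors in $\{0,1\}^k$ defines a Cayley graph on $\mathbb F_q$. The property $e$ is the union of all blocks, $x_i$ is the union of the blocks whose label has $i$-th bit 1, and all gate properties are empty. This graph validates $\mathcal S$. It stays valid under $\alpha$ exactly if $g$ vanishes on all labels used.

Let $G$ use each $\mathbf b\in g^{-1}(0)$ on $t!$ blocks, and take $\mathcal E$ from Lemma 1. Call a Boolean formula *live* if some label used in $G$ satisfies it. For each $E\in\mathcal E$ we define a formula $\psi_E$ and a bit $z_E$. The set $E^G$ will consist of the blocks whose label satisfies $\psi_E$, together with $0$ if $z_E=1$. Leaves and Boolean operators are immediate. For the other operators, write $\psi_i,z_i$ for the data of $E_i$.

- For $E_1^*$, put $z_E=1$. Let $\psi_E$ be true if $\psi_1$ is live, and false otherwise.
- For $E_1\cdot E_2$, let $\psi_E$ be true if $\psi_1$ and $\psi_2$ are both live, and $(z_1\wedge\psi_2)\vee(z_2\wedge\psi_1)$ otherwise. Put $z_E=1$ exactly if $z_1=z_2=1$ or $\psi_1\wedge\psi_2$ is live.

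These formulas have size $O(|\mathcal T|)$. The *features* are the constant true, the $k$ variables, all $\psi_E$, and all the conjunctions $\psi_1\wedge\psi_2$ above. There are at most $t$ features. Let $\Phi(\mathbf a)$ be the 0/1 vector of their values at $\mathbf a$, and let $\Lambda$ be the rational span of $\{\Phi(\mathbf b):g(\mathbf b)=0\}$. We claim that
$$g(\mathbf a)=0\iff\Phi(\mathbf a)\in\Lambda.$$

One direction is trivial. For the other, suppose that $g(\mathbf a)=1$ and $\Phi(\mathbf a)\in\Lambda$. Cramer's rule gives integers with
$$m\,\Phi(\mathbf a)=\sum_{g(\mathbf b)=0}m_{\mathbf b}\Phi(\mathbf b),\qquad m\ge1,\quad|m_{\mathbf b}|\le t!.$$
The constant feature shows that $\sum m_{\mathbf b}=m$. So there is a graph $H$ that uses $\mathbf a$ on $m$ blocks and each $\mathbf b$ on $t!-m_{\mathbf b}$ blocks.

Every feature holds on equally many blocks in $G$ and $H$. By induction, the same $\psi_E$ and $z_E$ describe $E^H$, and hence $|E^G|=|E^H|$ for all $E\in\mathcal E$. The same properties are nonempty in both graphs, because the variables are features. By Lemma 1, $\mathcal T$ does not distinguish $G$ from $H$. But $G$ stays valid under $\alpha$ and $H$ does not. This contradiction proves the claim.

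Again by Cramer's rule, $\Lambda$ is defined by at most $t$ linear equations with integer coefficients of $O(t\log t)$ bits. Iterated addition and comparison of integers are in NC¹ [12], so each equation is checked by a formula of size polynomial in $t$. Taking their conjunction and substituting the features gives the required formula for $g$. ∎
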